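# The Limits of Slack Variables in PDMM: Matching Bounds for Distributed Projection onto Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heusdens and Zhang extended the primal-dual method of multipliers (PDMM) to inequality constraints without using slack variables, and observed that a variant with slack variables was no faster. In this paper we determine how much slack variables can gain. We consider least-squares costs with homogeneous, strictly feasible inequality constraints on the edges of a graph. We prove a lower bound on the worst-case convergence time that holds for every constraint-by-constraint convex reformulation with multipliers, all fixed data-independent penalties, and all averaging and restart schemes that reach a fixed point. For every constraint matrix, restarted PDMM with one slack variable per constraint, held by one endpoint, attains the bound up to absolute constants. The restarted slack-free method is optimal in the same sense among reformulations that treat both endpoints alike. For isotonic regression on graphs of maximum degree $\Delta$, the largest possible gain from slack variables is of order $\sqrt\Delta$. On the worst $n$-node graph, the best method of the class needs at least $n^{3/2}e^{-O(\sqrt{\log n})}$ iterations, while $o(n^{3/2})$ suffice.

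## I. Introduction

Many problems in networked signal processing ask the nodes of a graph to minimise a sum of local costs under constraints that couple neighbours. PDMM [2], [3] solves such problems for equality constraints. An inequality can be reduced to that case with slack variables. Heusdens and Zhang [1] proposed an alternative, IEQ-PDMM, which replaces the exchange of auxiliary variables by a reflection and needs no slacks.

They compared the two approaches on the isotonic regression problem

$$
\text{minimise}\ \sum_{i\in\mathcal V}\tfrac12(x_i-a_i)^2\quad\text{subject to}\quad x_i\le x_j,\quad \{i,j\}\in\mathcal E,\ i<j. \tag{1}
$$

Their variant PDMM-slack converged at about the same rate as IEQ-PDMM, which they took as evidence that slack variables do not improve the rate. There are, however, infinitely many ways to introduce slack variables and to weight the resulting equations. We ask how far the best of them can improve on IEQ-PDMM.

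### A. Related work

The convergence results in [1], and in its extension to cone constraints [4], carry no rate. For a given formulation, rates and penalty selection for Douglas-Rachford splitting and ADMM are studied in [5], [6]. It is well known that active constraints favour large penalties and inactive ones small penalties [7], which motivates adaptive rules [8]. Particular reformulations are compared in [9], [10]. The lower bounds in [11], [12] construct hard affinely constrained instances for first-order methods. We are not aware of an earlier bound that holds for every constraint matrix and ranges over reformulations.

Our upper bound uses the established combination of restarts with a Hoffman error bound [13]–[15]. Pairing the points of a lifted set with dual certificates goes back to Yannakakis [16]. Our hard graphs are built on the induced matchings of Ruzsa and Szemerédi [17]. The regularity argument in Section VII adapts theirs, and a related argument is used for matchings in [18].

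### B. Main contribution

Our results concern problem (3) below, which includes (1), and the class of methods defined in Section IV.

1. We show that every reformulation of an inequality obeys a trade-off. If its multiplier is easy to move, then one of its endpoints is hard to move. This gives a lower bound for every constraint matrix (Proposition 1).
2. We match the bound up to absolute constants (Proposition 2). With suitable edge penalties and restarts, one-sided slack variables are optimal, and IEQ-PDMM is optimal among symmetric reformulations. PDMM-slack is symmetric, which agrees with the observation in [1].
3. For (1), breaking the symmetry gains at most a factor $O(\sqrt\Delta)$, and stars attain this order (Proposition 3).
4. For (1), the worst case over $n$-node graphs lies between $n^{3/2}e^{-O(\sqrt{\log n})}$ and $o(n^{3/2})$ (Proposition 4).

We count synchronous iterations, not local arithmetic. Momentum, data-dependent penalties, and reformulations that merge or delete constraints are outside the class.

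### C. Organisation of the paper

Section II collects the tools and Section III states the problem. Section IV defines the methods. Sections V and VI prove the lower and upper bounds. Section VII applies them to isotonic regression, and Section VIII concludes.

## II. Background

### A. Notation and projections

Norms are Euclidean or spectral, and $\preceq$ denotes componentwise inequality. For a closed convex set $B$, $\Pi_B$ is the projection and $N_B$ the normal cone. We use the standard facts [19] that $I-2\Pi_B$ is nonexpansive and that

$$
\|\Pi_Bp-\Pi_Bq\|^2\le(\Pi_Bp-\Pi_Bq)^T(p-q). \tag{2}
$$

The excess of a set $X$ over a set $Y$ is $\operatorname{ex}(X,Y)=\sup_{p\in X}\operatorname{dist}(p,Y)$. The Hausdorff distance $d_{\rm H}(X,Y)$ is the larger of the two excesses.

### B. Two combinatorial results

The following are needed only in Section VII.

*Behrend's theorem* [20]. There is a set $S\subseteq\{1,\dots,W\}$ of size at least $We^{-O(\sqrt{\log W})}$ in which $s+s''=2s'$ implies $s=s'=s''$.

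*The directed regularity lemma* [21]. For disjoint node sets $X,Y$, let $d(X,Y)$ be the number of edges from $X$ to $Y$ divided by $|X||Y|$. The pair $(X,Y)$ is $\epsilon$-regular if $|d(X',Y')-d(X,Y)|\le\epsilon$ for all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\ge\epsilon|X|$ and $|Y'|\ge\epsilon|Y|$. For every $\epsilon>0$ there is a $k(\epsilon)$ such that every sufficiently large $n$-node digraph has a partition $V_0,\dots,V_k$ with the following properties:

- $1/\epsilon\le k\le k(\epsilon)$, $|V_0|\le\epsilon n$ and $|V_1|=\dots=|V_k|$;
- all but at most $\epsilon k^2$ ordered pairs of distinct classes among $V_1,\dots,V_k$ are $\epsilon$-regular.

## III. Problem Setting

Let $G=(\mathcal V,\mathcal E)$ have at least one edge and no loops. Node $i$ holds $x_i,a_i\in\mathbb R^{n_i}$. Each edge $e=\{i,j\}$ carries one scalar constraint $A_{ei}x_i+A_{ej}x_j\le0$, and several constraints between two nodes are treated as parallel edges. We consider

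$$
\text{minimise}\ \tfrac12\|x-a\|^2\quad\text{subject to}\quad Ax\preceq0, \tag{3}
$$

and assume throughout that $Ax^\circ\prec0$ for some $x^\circ$. For (1) one can take $x_i^\circ=i$. Other strongly convex quadratic node costs reduce to (3) by a local change of variables.

The solution $x^*(a)$ is the projection of $a$ onto the feasible cone. By Moreau's decomposition, $a-x^*(a)$ is the projection of $a$ onto the polar cone $\{A^T\lambda:\lambda\succeq0\}$ and is orthogonal to $x^*(a)$. The set of Lagrange multipliers is therefore

$$
\Lambda(a)=\{\lambda\succeq0: A^T\lambda=a-x^*(a)\}\neq\emptyset .
$$

Our bounds involve two quantities, which depend on edge weights $c_e>0$. Write $\|\lambda\|_c^2=\sum_e\lambda_e^2/c_e$. Let $H(c)$ be the least number such that, for all $\lambda,\lambda'\succeq0$,

$$
\min\{\|\lambda''-\lambda'\|_c^2:\lambda''\succeq0,\ A^T\lambda''=A^T\lambda\}\le H(c)\,\|A^T(\lambda-\lambda')\|^2. \tag{4}
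$$

It is finite by Hoffman's theorem [15]. Next, let $o$ select one endpoint $o(e)$ of every edge, and put

$$
D(c)=\max_i\Big\|\sum_{e\ni i}c_eA_{ei}^TA_{ei}\Big\|,\qquad D_o(c)=\max_i\Big\|\sum_{e:\,o(e)=i}c_eA_{ei}^TA_{ei}\Big\|.
$$

For (1), $D(c)$ is the maximum weighted degree, whereas $D_o(c)$ counts each edge at one endpoint only. Finally, define

$$
\tau_{\rm sym}=\inf_c\big(D(c)+H(c)\big),\qquad \tau_{\rm opt}=\inf_{c,o}\big(D_o(c)+H(c)\big).
$$

Multiplying $c$ by $t$ multiplies $D$ and $D_o$ by $t$ and divides $H$ by $t$. Hence

$$
\tau_{\rm sym}=\inf_c2\sqrt{D(c)H(c)},\qquad\tau_{\rm opt}=\inf_{c,o}2\sqrt{D_o(c)H(c)}. \tag{5}
$$

## IV. Operator Splitting of the Reformulated Problem

### A. Formulations

Consider one constraint $u+v\le0$, where $u=A_{ei}x_i$ and $v=A_{ej}x_j$. In a reformulation, each endpoint forms a vector from its own value and its slack variables, and the edge imposes a condition on the two vectors.

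**Definition 1.** A *formulation* assigns to each edge three closed convex sets $K_1\subseteq\mathbb R\times\mathbb R^{p_1}$, $K_2\subseteq\mathbb R\times\mathbb R^{p_2}$ and $B_e\subseteq\mathbb R^{p_1+p_2}$, independent of $a$, with two properties.

(F1) The set
$$
M_e(u,v)=\{(m_1,m_2)\in B_e:(u,m_1)\in K_1,\ (v,m_2)\in K_2\}
$$
is nonempty if and only if $u+v\le0$.

(F2) There is a certificate with $\lambda=1$. Here a *certificate* is a pair $(\lambda,\nu)$, with $\lambda\ge0$ and $\nu=(\nu_1,\nu_2)$, such that
$$
\lambda(u+v)\le\nu^T(m-\bar m)\quad\text{whenever }(u,m_1)\in K_1,\ (v,m_2)\in K_2,\ \bar m\in B_e. \tag{6}
$$

The formulation is *symmetric* if, on every edge, $K_1=K_2$ and $B_e$ is invariant under exchanging $m_1$ and $m_2$.

Property (F2) says that the reformulated constraint has a Lagrange multiplier. For polyhedral sets it follows from (F1) by linear programming duality. The sets and their dimensions may vary from edge to edge. Penalty parameters, and penalty matrices acting on $m_1$ and $m_2$, are absorbed by a linear change of these vectors.

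Three examples will be used.

- **IEQ-PDMM** [1], with edge penalties $c_e$. Here $m_1=\sqrt{c_e}\,u$, $m_2=\sqrt{c_e}\,v$ and $B_e=\{m_1+m_2\le0\}$.
- **PDMM-slack** [1], up to the sign of one coordinate. Here $m_1=\sqrt{c_e}(u+w_1,w_1)$ and $m_2=\sqrt{c_e}(v+w_2,w_2)$ with $w_1,w_2\ge0$. The set $B_e$ requires the first coordinates to sum to zero and the second coordinates to agree.
- **One-sided PDMM**, with $o(e)=i$. Here $m_1=\sqrt{c_e}\,u$, $m_2\ge\sqrt{c_e}\,v$ and $B_e=\{m_1+m_2=0\}$. This is equality-constrained PDMM with a single slack variable, held by node $j$.

The first two are symmetric.

### B. The iteration

Write $m_{ei}$ and $K_{ei}$ for the vector and the set of edge $e$ at node $i$. Let $B=\prod_eB_e$, and let $\mathcal K$ be the set of $(x,m)$ with $(A_{ei}x_i,m_{ei})\in K_{ei}$ for all $e$ and $i\in e$. Peaceman-Rachford splitting gives the operator $T_a$ defined by

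$$
(x,m)=\Pi_{\mathcal K}(a,-z),\qquad y=z+2m,\qquad T_az=y-2\Pi_By. \tag{7}
$$

The first step separates over the nodes and the last over the edges. For the first example, (7) is Algorithm 1 of [1], with the auxiliary variables divided by $\sqrt{c_e}$.

**Definition 2.** A *method* is a formulation together with a rule that, given $a$ and $z^{(0)}$, selects

$$
z^{(k)}\in\mathcal C_k:=\operatorname{conv}\{z^{(0)},T_az^{(0)},\dots,T_az^{(k-1)}\}
$$

in such a way that the closure of $\bigcup_k\mathcal C_k$ contains a fixed point of $T_a$. The primal iterate $x^{(k)}$ is computed from $z^{(k)}$ by (7).

This includes $z^{(k+1)}=(1-\alpha)z^{(k)}+\alpha T_az^{(k)}$ for every $\alpha\in(0,1]$, and thus ADMM. Indeed, Lemmas 1 and 2 below show that $T_a$ is nonexpansive and has a fixed point. The iterates therefore converge to a fixed point if $\alpha<1$, and their Cesàro means do so if $\alpha=1$ [19, Ch. 5].

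We measure speed in two ways. The *halving time* $N$ is the least $k$ such that

$$
\operatorname{dist}(z^{(k)},\operatorname{fix}T_a)\le\tfrac12\operatorname{dist}(z^{(0)},\operatorname{fix}T_a)\quad\text{for all }a\text{ and }z^{(0)}.
$$

The *lag* is

$$
L=\sup\Big\{\frac{\sum_{k\ge0}\|x^{(k)}-x^*(a)\|}{\|a-a'\|}:\ a\ne a',\ z^{(0)}\in\operatorname{fix}T_{a'}\Big\}.
$$

It is the total primal error incurred when the network has settled for data $a'$ and the data change to $a$. Because it is measured in the original variables, it compares different formulations on the same scale.

### C. Basic properties

**Lemma 1.** Let $(x,m)$ and $(x',m')$ correspond to $(a,z)$ and $(a',z')$ in (7), and put $\nu=z+m$ and $\nu'=z'+m'$. With $\gamma=(x-x')^T\big((a-x)-(a'-x')\big)$,

$$
(m-m')^T(\nu-\nu')\le\gamma,\qquad\|T_az-T_{a'}z'\|^2\le\|z-z'\|^2+4\gamma. \tag{8}
$$

*Proof.* The first inequality is (2) for $\Pi_{\mathcal K}$. The second follows from $\|y-y'\|^2=\|z-z'\|^2+4(m-m')^T(\nu-\nu')$ and the nonexpansiveness of $I-2\Pi_B$. ∎

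**Lemma 2.** Let $x^*=x^*(a)$. Then $z\in\operatorname{fix}T_a$ if and only if $z=\nu-m$, where, for some $\lambda\in\Lambda(a)$ and every edge $e$, the pair $(\lambda_e,\nu_e)$ is a certificate and $m_e\in M_e(A_{ei}x_i^*,A_{ej}x_j^*)$. In that case $\Pi_{\mathcal K}(a,-z)=(x^*,m)$.

*Proof.* By (7), the fixed points are the vectors $z=\nu-m$ for which, for some $x$,

$$
(x,m)\in\mathcal K,\quad m\in B,\quad(a-x,-\nu)\in N_{\mathcal K}(x,m),\quad\nu\in N_B(m). \tag{9}
$$

Suppose $z$ has the stated form. Summing (6) over the edges gives $(a-x^*)^T\tilde x\le\nu^T(\tilde m-\bar m)$ for all $(\tilde x,\tilde m)\in\mathcal K$ and $\bar m\in B$. Recall that $(a-x^*)^Tx^*=0$. Taking first $\bar m=m$, and then $(\tilde x,\tilde m)=(x^*,m)$, gives the two normal cone conditions in (9) with $x=x^*$.

Conversely, assume (9). Then $(x,m)$ minimises $\frac12\|\tilde x-a\|^2+\nu^T\tilde m$ over $\mathcal K$. Define

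$$
g_{ei}(u)=\inf\{\nu_{ei}^T\tilde m:(u,\tilde m)\in K_{ei}\}.
$$

This convex function is nowhere $+\infty$ by (F1), and it equals $\nu_{ei}^Tm_{ei}$ at $A_{ei}x_i$. It is therefore finite on $\mathbb R$. The subdifferential sum rule gives $a_i-x_i=\sum_{e\ni i}A_{ei}^T\lambda_{ei}$ with $\lambda_{ei}\in\partial g_{ei}(A_{ei}x_i)$.

Fix $e$ and let $(u,v)=(A_{ei}x_i,A_{ej}x_j)$, so that $u+v\le0$ by (F1). For all $\tilde u,\tilde v,\tilde m,\bar m$ as in (6),

$$
\lambda_{ei}(\tilde u-u)+\lambda_{ej}(\tilde v-v)\le\nu_e^T(\tilde m-m_e)\le\nu_e^T(\tilde m-\bar m).
$$

Whenever $\tilde u+\tilde v\le0$ we may take $\tilde m=\bar m$. Hence $(\lambda_{ei},\lambda_{ej})$ is normal to this half-plane at $(u,v)$. That is, $\lambda_{ei}=\lambda_{ej}=:\lambda_e\ge0$ and $\lambda_e(u+v)=0$. The last display now reads as (6), and $(x,\lambda)$ satisfies the KKT conditions of (3). ∎

## V. A Lower Bound for All Formulations

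We first show that the fixed points of any formulation must move far when the data change. We then show that the iterates can follow only slowly.

### A. A trade-off for a single constraint

Fix an edge and omit its index. Given $c>0$, we call the first endpoint *loaded* if

$$
\liminf_{t\to\infty}\frac1t\,d_{\rm H}\big(M(tu,tv),M(tu',tv)\big)\ge\frac{\sqrt c}{2}\,|u-u'|\quad\text{whenever }u,u'\le-v. \tag{10}
$$

For the second endpoint, the roles of the two arguments are exchanged.

**Lemma 3.** For every edge of a formulation there is a $c>0$ such that

1. any two certificates satisfy $(\lambda-\lambda')^2\le c\,\|\nu-\nu'\|^2$;
2. at least one endpoint is loaded, and both are if the formulation is symmetric.

*Proof.* Fix $m^0\in M(0,0)$. Let $(\lambda,\nu)$ be a certificate and let $m\in M(u,v)$. Apply (6) to $(u,m_1)$, $(0,m_2^0)$ and $\bar m=m^0$. Then apply it to $(0,m_1^0)$, $(v,m_2)$ and $\bar m=m$. This gives

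$$
\lambda u\le\nu_1^T(m_1-m_1^0)\le-\lambda v. \tag{11}
$$

Fix $m^1\in M(1,-1)$. By (11), every certificate satisfies $\lambda=\nu_1^T(m_1^1-m_1^0)$. Let $d$ be the projection of $m_1^1-m_1^0$ onto the span of the components $\nu_1$ of all certificates. Then $\lambda=d^T\nu_1$ for every certificate, and $d\neq0$ by (F2). The first claim follows with $c=\|d\|^2$.

The certificates form a convex cone, so every vector in that span is a difference of two such components. In particular, $d/c=\nu_1-\nu_1'$ for certificates $(\lambda,\nu)$ and $(\lambda',\nu')$, and then $\lambda-\lambda'=1$. For $s=-u-v\ge0$, define

$$
\varphi(u,v)=\sup\{d^T(m_1-m_1^0)/c:\ m\in M(u,v)\}.
$$

The graph of $M$ is convex, so $\varphi$ is concave. Using (11) for both certificates gives

$$
-\lambda's\le\varphi(u,v)-u\le\lambda s .
$$

A bounded concave function on a line is constant. Therefore $\varphi(u,v)=u+\psi(s)$, where $\psi$ is concave and $\psi(0)=0$. The ratio $\psi(s)/s$ is nonincreasing and bounded, so it has a finite limit $\theta$ as $s\to\infty$. It follows that

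$$
\lim_{t\to\infty}\varphi(tu,tv)/t=(1-\theta)u-\theta v .
$$

Since $\|d/c\|=1/\sqrt c$, the Hausdorff distance between two values of $M$ is at least $\sqrt c$ times the difference between the corresponding values of $\varphi$. One of $|1-\theta|$ and $|\theta|$ is at least $1/2$, so one endpoint is loaded.

In a symmetric formulation, exchanging $m_1$ and $m_2$ maps $M(u,v)$ isometrically onto $M(v,u)$. The other endpoint is then loaded as well. ∎

In each of the three examples of Section IV, the number $c$ constructed here equals the penalty $c_e$.

### B. The lower bound

**Proposition 1.** For every formulation of (3) there are weights $c$ and a selection $o$ such that every method based on it satisfies

$$
\min\{N,L\}\ge\frac{D_o(c)+H(c)}{36}.
$$

If the formulation is symmetric, this holds with $D(c)$ in place of $D_o(c)$.

*Proof.* Take $c_e$ from Lemma 3, and let $o(e)$ be a loaded endpoint. Write $D$ for $D(c)$ in the symmetric case and for $D_o(c)$ otherwise.

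Call $(a',z',a)$ a *test* if $a\ne a'$, $z'\in\operatorname{fix}T_{a'}$, and $a,a'$ either both lie in the feasible cone or both lie in its polar. For a test, put

$$
\delta=\|a-a'\|,\qquad\sigma=\operatorname{dist}(z',\operatorname{fix}T_a)^2/\delta^2 .
$$

If $z\in\operatorname{fix}T_a$, then $\gamma=0$ in Lemma 1, since either $a-x=a'-x'=0$ or $x=x'=0$. As $z-z'=(\nu-\nu')-(m-m')$, the first inequality in (8) yields

$$
\|z-z'\|^2\ge\|\nu-\nu'\|^2+\|m-m'\|^2. \tag{12}
$$

*Step 1: $\sup\sigma\ge H(c)$.* Let $a=A^T\lambda$ and $a'=A^T\lambda'$ be distinct, with $\lambda,\lambda'\succeq0$. By (F2) and Lemma 2, there is a $z'\in\operatorname{fix}T_{a'}$ with multiplier $\lambda'$. Every $z\in\operatorname{fix}T_a$ has a multiplier $\lambda''\succeq0$ with $A^T\lambda''=A^T\lambda$. By (12) and Lemma 3, $\|z-z'\|\ge\|\lambda''-\lambda'\|_c$. The claim follows from (4).

*Step 2: $\sup\sigma\ge D/8$.* Choose a node $i$ and a unit vector $h$, supported on that node, such that the sum of $c_e(A_{ei}h_i)^2$ over the edges loaded at $i$ is at least $D$. Scale $x^\circ$ so that $x^\circ+h$ is feasible. Let $X_t$ and $Y_t$ be the products of the sets $M_e$ evaluated at $tx^\circ$ and $t(x^\circ+h)$, respectively. Squared excesses add over products, so (10) gives

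$$
\operatorname{ex}(X_t,Y_t)^2+\operatorname{ex}(Y_t,X_t)^2\ge t^2\big(D/4-o(1)\big).
$$

One of the two terms is at least half of the right-hand side. Suppose it is the first, the other case being the same with the roles exchanged. Take $a'=tx^\circ$ and $a=t(x^\circ+h)$, so that $\delta=t$. For each $m'\in X_t$, Lemma 2 with zero certificates gives $z'=-m'\in\operatorname{fix}T_{a'}$. By (12), $\operatorname{dist}(z',\operatorname{fix}T_a)\ge\operatorname{dist}(m',Y_t)$. Taking the supremum over $m'$ and letting $t\to\infty$ proves the claim.

*Step 3: $\min\{N,L\}\ge\sigma/4$ for every test.* Run the method on $a$ from $z^{(0)}=z'$, and let $\xi_k=x^{(k)}-x^*(a)$. Apply Lemma 1 to $(a,z^{(k)})$ and $(a',z')$. For the two kinds of test, $\gamma=\mp\,\xi_k^T(a-a')-\|\xi_k\|^2$, respectively. Hence

$$
\|T_az^{(k)}-z'\|^2\le\|z^{(k)}-z'\|^2+\min\{\delta^2,4\delta\|\xi_k\|\}.
$$

Balls are convex, so induction on $k$ gives

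$$
\|z-z'\|^2\le\sum_{l<k}\min\{\delta^2,4\delta\|\xi_l\|\}\quad\text{for all }z\in\mathcal C_k. \tag{13}
$$

Halving the distance to $\operatorname{fix}T_a$ requires moving at least $\delta\sqrt\sigma/2$ away from $z'$. By (13), this takes at least $\sigma/4$ iterations. Moreover, the closure of $\bigcup_k\mathcal C_k$ meets $\operatorname{fix}T_a$, so (13) also gives

$$
\sum_{k\ge0}\min\{1/4,\|\xi_k\|/\delta\}\ge\sigma/4. \tag{14}
$$

Thus $L\ge\sigma/4$. The proposition follows because $\max\{H(c),D/8\}\ge(D+H(c))/9$. ∎

**Remark 1.** Each term in (14) is at most $1/4$. A large lower bound on the lag therefore reflects primal error that persists over many iterations, and cannot be explained by a brief overshoot.

## VI. Convergence of Two Restarted Methods

We now show that the simplest formulations attain the lower bound. *Restarting with period $k_0$* means running $z^{(k+1)}=T_az^{(k)}$, replacing $z^{(k_0)}$ by the mean of $z^{(0)},\dots,z^{(k_0-1)}$, and repeating from there. Each node averages its own variables, so no extra communication is needed.

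**Proposition 2.** Consider problem (3). Let $\tau=1+D(c)+H(c)$ for IEQ-PDMM and $\tau=1+D_o(c)+H(c)$ for one-sided PDMM. With restart period $k_0=\lceil11\tau\rceil$, each period at least halves the distance to $\operatorname{fix}T_a$, for all $a$ and $z^{(0)}$. Moreover,

$$
\max\{N,L\}\le12\tau .
$$

*Proof.* Write $D$ and $H$ for the two quantities in $\tau$. For any $z$, put

$$
\nu=z+m,\qquad r=m-\Pi_By=\tfrac12(T_az-z),
$$

so that $\nu+r=y-\Pi_By$. Let $J\lambda$ be the vector whose two entries on edge $e$ both equal $\lambda_e/\sqrt{c_e}$. Then $\|J\lambda\|=\sqrt2\|\lambda\|_c$.

We claim that there are fixed matrices $F,R_1,R_2$, with $\|F\|,\|R_2\|\le\sqrt{2D}$ and $\|R_1\|\le\sqrt2$, such that for every $z$ some $\lambda$ satisfies

$$
\lambda\succeq0,\qquad z=J\lambda-Fx-R_1r,\qquad A^T\lambda=a-x+R_2r. \tag{15}
$$

For IEQ-PDMM, $m=Fx$ with $(Fx)_{ei}=\sqrt{c_e}A_{ei}x_i$ and $\|F\|^2=D$. The node update gives $a-x=F^T\nu$. The vector $\nu+r$ lies in the polar cone of $B$, so it equals $J\lambda$ with $\lambda\succeq0$. Thus (15) holds with $R_1=I$ and $R_2=F^T$.

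For one-sided PDMM, write $e=\{i,j\}$ with $i=o(e)$. Let $(Cx)_e=\sqrt{c_e}A_{ei}x_i=m_{ei}$, so that $\|C\|^2=D$. The node updates give

$$
\lambda_e:=\sqrt{c_e}\,\nu_{ej}\ge0,\qquad a_l-x_l=\sum_{e\ni l}\sqrt{c_e}A_{el}^T\nu_{el}\quad(l\in\mathcal V).
$$

Put $r_e^\pm=r_{ei}\pm r_{ej}$. From $\nu+r\in B^\perp$ and $m-r\in B$ we obtain $\nu_{ei}=\nu_{ej}-r_e^-$ and $m_{ej}=r_e^+-m_{ei}$. Thus (15) holds with $Fx=(Cx,-Cx)$, $R_1r=(r^-,r^+)$ and $R_2r=C^Tr^-$.

In both cases, $\operatorname{fix}T_a=J\Lambda(a)-Fx^*(a)$. One inclusion is (15) with $r=0$. The other follows from Lemma 2, since $(\lambda_e,(J\lambda)_e)$ is a certificate whenever $\lambda_e\ge0$.

The relations (15) are preserved under averaging. Let $\bar z,\bar x,\bar r$ be the means over one period, and write $x^*=x^*(a)$. By (4),

$$
\begin{aligned}
\operatorname{dist}(\bar z,\operatorname{fix}T_a)&\le\sqrt{2H}\big(\|\bar x-x^*\|+\sqrt{2D}\|\bar r\|\big)+\sqrt{2D}\|\bar x-x^*\|+\sqrt2\|\bar r\|\\
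&\le2\sqrt\tau\,\|\bar x-x^*\|+2\tau\|\bar r\|.
\end{aligned}\tag{16}
$$

Let $z^*$ be the fixed point nearest to $z^{(0)}$, at distance $d_0$. Lemma 1 with $a'=a$ gives $\|T_az-z^*\|^2\le\|z-z^*\|^2-4\|x-x^*\|^2$. Summing and applying the Cauchy-Schwarz inequality,

$$
\sum_{k<k_0}\|x^{(k)}-x^*\|\le\tfrac12\sqrt{k_0}\,d_0. \tag{17}
$$

The residuals telescope, so $\|\bar r\|=\|T_a^{k_0}z^{(0)}-z^{(0)}\|/(2k_0)\le d_0/k_0$. Hence (16) is at most $(\sqrt{\tau/k_0}+2\tau/k_0)\,d_0\le d_0/2$. This proves $N\le k_0\le12\tau$. The iterates stay within $d_0$ of $z^*$, so they have a fixed point as a cluster point, as Definition 2 requires.

Summing (17) over all periods bounds the total primal error by $\sqrt{k_0}\,d_0$. If $z^{(0)}\in\operatorname{fix}T_{a'}$, then (4) and the nonexpansiveness of the two cone projections give

$$
d_0\le(\sqrt{2H}+\sqrt{2D})\|a-a'\|\le2\sqrt\tau\,\|a-a'\|.
$$

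Therefore $L\le2\sqrt{k_0\tau}\le12\tau$. ∎

**Corollary 1.** For every problem (3), the infimum of $N$ over all methods lies in $[\tau_{\rm opt}/36,\ 12(1+\tau_{\rm opt})]$. Over methods with symmetric formulations it lies in $[\tau_{\rm sym}/36,\ 12(1+\tau_{\rm sym})]$. The same statements hold for $L$.

*Proof.* Combine Propositions 1 and 2. ∎

**Remark 2.** PDMM-slack is symmetric. Up to the constants above, it is therefore never faster in the worst case than restarted IEQ-PDMM with the same penalties. Its two slack variables are forced to agree, so an inactive constraint holds back both endpoints. A single slack variable frees the node that holds it.

## VII. Application to Isotonic Regression

We return to (1) on a simple graph with $n$ nodes. Direct each edge from its smaller endpoint to its larger one. A vector $\lambda\succeq0$ is then a flow in an acyclic digraph, and $A^T\lambda$ is its net outflow at the nodes.

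### A. The largest gain from slack variables

**Proposition 3.** For (1) on a graph of maximum degree $\Delta$,

$$
\sqrt2\le\tau_{\rm opt}\le\tau_{\rm sym}\le\sqrt\Delta\,\tau_{\rm opt}.
$$

On the star with centre $n$ we have $\tau_{\rm sym}\ge\sqrt{2\Delta}$. On the same star, unaveraged one-sided PDMM with unit penalties and all slack variables at the centre has $z^{(k)}\in\operatorname{fix}T_a$ and $x^{(k)}=x^*(a)$ for all $k\ge2$, from any starting point.

*Proof.* We have $D_o(c)\le D(c)\le\Delta\max_ec_e\le\Delta D_o(c)$. By (5), this gives the second and third inequalities.

Suppose an edge $e$ is the only directed path between its endpoints. Taking $\lambda$ to be its indicator vector and $\lambda'=0$ in (4) gives $H(c)\ge1/(2c_e)$. An edge $\{i,j\}$ minimising $|i-j|$ has this property, and $D_o(c)\ge c_e$. Hence $\tau_{\rm opt}\ge\sqrt2$. In the star every edge has the property, and $D(c)\ge\Delta\min_ec_e$. Hence $\tau_{\rm sym}\ge\sqrt{2\Delta}$.

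In one-sided PDMM, leaf $i$ computes $x_i=(a_i-z_{ei})/2$ and sends $y_{ei}=a_i$. From iteration 1 on, the centre therefore minimises

$$
\tfrac12(x_n-a_n)^2+\sum_{e=\{i,n\}}\tfrac12(m_{en}+a_i)^2\quad\text{subject to}\quad -m_{en}\le x_n .
$$

This is (1), so $x_n=x_n^*$ and $m_{en}=-x_i^*$. The centre returns $a_i-2x_i^*$, from which the leaf computes $x_i^*$. The auxiliary variables are constant from iteration 2 on. ∎

By Corollary 1, slack variables gain at most a factor $O(\sqrt\Delta)$ over the best tuning of restarted IEQ-PDMM. The star attains this order for both $N$ and $L$: there, unit weights give $D_o=1$ and $H\le1$, so $\tau_{\rm opt}\le2$.

**Remark 3.** IEQ-PDMM is slow on the star even from the usual start $z^{(0)}=0\in\operatorname{fix}T_0$. If $a$ is the indicator vector of the centre, then $\sigma=\sum_ec_e$. If $a^T$ is row $e$ of $A$, then $\sigma=1/c_e$. Whatever the penalties, one of these tests has $\sigma\ge\sqrt\Delta$, and (14) applies to it.

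### B. The hardest graphs

**Proposition 4.** For (1), the following hold as $n\to\infty$.

1. There are connected bipartite $n$-node graphs with $\tau_{\rm opt}\ge n^{3/2}e^{-O(\sqrt{\log n})}$.
2. Uniformly over all $n$-node graphs, $\tau_{\rm sym}=o(n^{3/2})$.

*Proof of 1.* We build a nearly dense graph in which many edges lie on long induced paths. The paths call for large penalties, while the density calls for small ones.

Let $W=\lfloor n/18\rfloor$, and let $S=\{s_1<\dots<s_r\}\subseteq\{1,\dots,W\}$ be given by Behrend's theorem. Take left nodes $\ell_1,\dots,\ell_{3W}$ and right nodes $\ell'_1,\dots,\ell'_{3W}$. Join $\ell_p$ to $\ell'_{p'}$ when $p'-p\in S$. Add a *left rail*, a path on $6W-1$ new nodes whose $(2p-1)$th node is joined to $\ell_p$. Add a right rail in the same way, and extend one rail until there are $n$ nodes.

The graph is connected and bipartite. Number one colour class before the other, so that every node is a source or a sink.

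For $q\in\{1,\dots,W\}$, consider the *rungs*

$$
e_t=\{\ell_{q+s_t},\ell'_{q+2s_t}\},\qquad t=1,\dots,r .
$$

Different values of $q$ give disjoint sets of rungs. For fixed $q$, the rungs form an induced matching: an edge between $\ell_{q+s}$ and $\ell'_{q+2s'}$ requires $2s'-s\in S$, and hence $s=s'$.

Join $e_t$ to $e_{t+1}$ through the right rail when $t$ is odd and through the left rail when $t$ is even. The rungs occur in the same order on both rails. Distinct rail segments are separated by unused nodes, and each segment is adjacent to no rungs other than the two it joins. The result is therefore an induced path $P_q$.

Give weight $\min\{t,r+1-t\}$ to $e_t$ and to the edges of $P_q$ between $e_t$ and $e_{t+1}$. Let $f$ carry these weights with signs alternating along $P_q$, and let $f$ vanish elsewhere. Since every node is a source or a sink, $A^Tf$ has at most $r+1$ nonzero entries, each equal to $\pm1$.

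Let $\lambda$ and $\lambda'$ be the positive and negative parts of $f$. Suppose $\lambda''\succeq0$ and $A^T\lambda''=A^T\lambda$. A source or sink with zero net outflow carries no flow, so $\lambda''$ vanishes on every edge with an endpoint outside $P_q$. As $P_q$ is induced, $\lambda''$ is supported on $P_q$, where $A^T$ is injective. Hence $\lambda''=\lambda$.

Now use (4), the Cauchy-Schwarz inequality and $\sum_t\min\{t,r+1-t\}\ge r(r+1)/4$ to obtain

$$
H(c)\ge\frac1{r+1}\sum_{t=1}^r\frac{\min\{t,r+1-t\}^2}{c_{e_t}}\ge\frac{r^3}{16\sum_tc_{e_t}} .
$$

For any $c$ and $o$ we have $\sum_ec_e\le nD_o(c)$. Some $q$ therefore has $\sum_tc_{e_t}\le nD_o(c)/W$, which gives

$$
D_o(c)H(c)\ge\frac{r^3W}{16n}.
$$

The claim follows from (5) and Behrend's bound on $r$.

*Proof of 2.* We consider simple paths that may traverse edges in either direction. A *shortcut* of such a path is an edge directed from one of its nodes to a node at least two positions later. Let $R(c)$ be the largest value of $\sum_{e\in P}1/c_e$ over paths $P$ without shortcuts. We first show that

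$$
H(c)\le nR(c)/4. \tag{18}
$$

Let $\lambda,\lambda'\succeq0$ and $h=A^T(\lambda-\lambda')$. Decompose $\lambda-\lambda'$ into path and cycle flows that agree with it in sign on every edge, and discard the cycles. The paths carry a total of $\|h\|_1/2\le\sqrt n\|h\|/2$. Together they use edge $e$ backwards by at most $\lambda'_e$.

Shorten each path along shortcuts until none remain. This preserves its endpoints and increases no backward use. The resulting flow $f$ satisfies $\lambda'+f\succeq0$ and $A^Tf=h$. The triangle inequality gives $\|f\|_c\le\sqrt{nR(c)}\,\|h\|/2$, which proves (18).

Fix $\eta\in(0,1)$ and apply the regularity lemma with $\epsilon=\eta^2$. Call an edge *good* if it runs from $V_p$ to $V_q$, where $p,q\ge1$ are distinct and $(V_p,V_q)$ is $\epsilon$-regular with density greater than $\epsilon$. All other edges are *bad*. A bad edge meets $V_0$, lies within a class, or belongs to an irregular or a sparse pair. There are thus at most $4\epsilon n^2$ bad edges.

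Call a node *heavy* if it meets more than $\eta n$ bad edges. There are at most $8\eta n$ heavy nodes. Set $c_e=1$ on bad edges without a heavy endpoint, and $c_e=\eta$ on all other edges. Then $D(c)\le2\eta n$.

Take a path without shortcuts. In each class $V_p$ with $p\ge1$, mark the first $\lceil\epsilon|V_p|\rceil$ and the last $\lceil\epsilon|V_p|\rceil$ nodes that the path visits, or all of them if there are fewer. At most $2\epsilon n+2k$ nodes are marked.

Every good edge on the path has a marked endpoint. To see this, suppose that a good edge from $V_p$ to $V_q$ has none. Then the first $\lceil\epsilon|V_p|\rceil$ visited nodes of $V_p$ precede both its endpoints, and the last $\lceil\epsilon|V_q|\rceil$ visited nodes of $V_q$ follow both. By regularity, some edge runs from the former set to the latter. That edge is a shortcut, a contradiction.

Every path edge of weight $\eta$ therefore meets a heavy or a marked node. For large $n$, the number of such edges is at most $2(8\eta n+2\epsilon n+2k)\le21\eta n$. Hence $R(c)\le22n$, and (5) and (18) give

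$$
\tau_{\rm sym}\le2\sqrt{11\eta}\;n^{3/2}.
$$

Since $\eta$ was arbitrary, the claim follows. ∎

**Remark 4.** Unequal penalties are essential for the second part. On the complete graph with a common penalty $c$, we have $D=c(n-1)$. In (4), take $\lambda=0$, and let $\lambda'$ equal $\min\{t,n-t\}$ on the edge $\{t,t+1\}$ and vanish elsewhere. Acyclicity forces $\lambda''=0$. Since $\|A^T\lambda'\|^2\le n$ and $\|\lambda'\|^2\ge n^2(n-1)/16$, we get $H\ge n(n-1)/(16c)$. By Proposition 1, IEQ-PDMM and PDMM-slack with any common penalty, as used in [1], have $\min\{N,L\}=\Omega(n^{3/2})$ on a graph of diameter one.

## VIII. Conclusions

For distributed projection onto a strictly feasible polyhedral cone, we have determined up to absolute constants the best worst-case speed obtainable by reformulating individual constraints, choosing fixed penalties, averaging and restarting. With edge penalties and restarts, IEQ-PDMM is optimal among symmetric formulations, and one slack variable per constraint is optimal among all. For isotonic regression the two can differ by a factor of order $\sqrt\Delta$ and no more, and the hardest $n$-node graphs require $n^{3/2-o(1)}$ iterations of every method in the class.

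We have not given an efficient way to compute the best penalties. Whether adaptive penalties or momentum can beat these bounds remains open.
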